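\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\trdeg}{trdeg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Relaxation orders for copositive tensors]
{When Does a Fixed Relaxation Order Detect All Copositive Tensors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 15B48, 90C22, 14P10}
\keywords{copositivity, tensor, semidefinite relaxation, degree bound, semiordering}

\begin{abstract}
A real symmetric tensor is copositive when its form takes no negative value on the nonnegative orthant. Nie, Yang and Zhang test this property by a hierarchy of semidefinite relaxations that becomes exact for each tensor. This paper determines when one relaxation order is exact for all tensors of order $m\ge2$ and dimension $n$. This happens if and only if $m=2$, or $n\le3$, or $m=3$ and $n\le7$. In every other format, strictly copositive tensors can need arbitrarily many iterations. Nevertheless, in each format the error decays exponentially, uniformly over tensors of norm one, and order $O(\log H)$ is exact for integer tensors with entries bounded by $H$. Both rates are optimal for $m,n\ge4$.
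\end{abstract}

\maketitle

\section{Introduction}

\subsection{Copositive tensors}

Let $\mathtt S^m(\re^n)$ be the space of real symmetric tensors of order $m\ge2$ and dimension $n$. We call $(m,n)$ the \emph{format}. A tensor $\mA$ in this space determines the form
\[
f(x):=\sum_{i_1,\ldots,i_m}\mA_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}.
\]
Let $e$ be the all-ones vector, and let $v^*$ be the minimum of $f$ on the simplex $\Delta=\{x\ge0:e^Tx=1\}$. Then $\mA$ is \emph{copositive} if $v^*\ge0$, and \emph{strictly copositive} if $v^*>0$. Deciding copositivity is NP-hard already for matrices \cite{DG}.

Following \cite{Nie}, Nie, Yang and Zhang \cite{NYZ} write the Lagrange multipliers of this minimization as $p_i:=\partial f/\partial x_i-mf$. They apply Lasserre's relaxations \cite{Las} to
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\min& f(x)\\
\text{s.t.}& e^Tx=1,\quad 1-\|x\|^2\ge0,\\
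& x_i\ge0,\quad p_i(x)\ge0,\quad x_ip_i(x)=0\quad(1\le i\le n).
\end{array}\right.
\end{equation}
The relaxation of order $k\ge m_0:=\lceil m/2\rceil$ gives a lower bound $v_k$, and $v_k=v^*$ for large $k$ \cite[Theorem~3.2]{NYZ}. We denote the first such $k$ by $\ord(\mA)$. On a copositive input, their algorithm increases $k$ until $v_k\ge0$. It stopped with $k\le3$ in all the experiments of \cite{NYZ}. Huang and Xie \cite{HX} have carried the method over to the semidefinite cone.

\subsection{Bounds on relaxation orders}

Finite convergence does not tell us whether the order can be chosen before the tensor is seen. We ask: \emph{for which formats is $\ord(\mA)$ bounded, and how fast can it grow in the others?}

Earlier results point both ways. No fixed level of Parrilo's hierarchy contains all $5\times5$ copositive matrices \cite{DDGH}. The exact order of Lasserre's hierarchy is unbounded on a family of univariate problems with degenerating constraints \cite{HLM}. On the other hand, Mai \cite{Mai} obtained explicit bounds, independent of the coefficients, for relaxations that include optimality conditions. These bounds use all products of the inequality constraints, which \eqref{pop} does not contain. Other bounds on the exact order assume a finite variety \cite{HQ}, or depend on the conditioning of finitely many minimizers \cite{Hu,KS}. For the classical hierarchy under constraint qualifications, the optimal worst-case error $\Theta(k^{-4})$ was recently announced in \cite{TB}.

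\subsection{Contributions}

We prove that $\ord(\mA)$ is bounded on $\mathtt S^m(\re^n)$ exactly when
\begin{equation}\label{list}
m=2,\qquad\text{or}\qquad n\le3,\qquad\text{or}\qquad m=3\ \text{ and }\ n\le7.
\end{equation}
In these formats, one relaxation of a fixed order decides copositivity for all tensors. In the other formats, every fixed order fails on some strictly copositive tensor. The threshold for cubic tensors comes from the singular loci of cubic hypersurfaces, and the first failure comes from a $3\times3$ determinant in eight variables.

We also show that the growth is slow. In any format, $v^*-v_k$ decays exponentially in $k$, uniformly over bounded sets of tensors. For integer tensors, $\ord(\mA)$ is at most linear in the bit size. No nondegeneracy is assumed. An explicit family gives matching lower bounds for all $m,n\ge4$.

Several tools are borrowed. Weak isotropy was applied to quadratic modules by Jacobi and Prestel \cite{JP}. Degree bounds are derived from nonarchimedean fields in \cite{PD,KS}. Interpolation at critical values goes back to \cite{NDS}, and is also used in \cite{Mai}. Our upper bound uses rational functions with geometrically spaced poles, in the spirit of Newman \cite{New}. Our lower bound uses rapidly growing moments, as in Friedrich \cite{Fr}.

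Section~2 collects background from real algebra. The main theorem is stated and proved in Section~3. Examples follow in Section~4, and Section~5 discusses what remains open.

\section{Preliminaries}

We write $\|\mA\|$ for the largest absolute value of an entry of $\mA$. All constants, including those in $O(\cdot)$, depend only on $(m,n)$. For a cubic form $g$, the symmetric trilinear form with $g(x,x,x)=g(x)$ is denoted by the same letter.

Let $Q_k$ be the set of sums of polynomials $qh^2$ with $\deg(qh^2)\le2k$, where $h$ is a polynomial and $q$ is one of
\[
1,\quad x_i,\quad p_i,\quad 1-\|x\|^2,\quad \pm(e^Tx-1),\quad \pm x_ip_i .
\]
The union $Q=\bigcup_kQ_k$ is a quadratic module: it contains $1$ and is closed under addition and under multiplication by squares. It contains the ideal generated by the equations of \eqref{pop}. The relaxation of \cite{NYZ} is
\begin{equation}\label{relax}
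v_k=\min\{L(f):\ L:\re[x]_{2k}\to\re\text{ linear},\ L(1)=1,\ L\ge0\text{ on }Q_k\}.
\end{equation}
Every feasible $L$ satisfies $|L(x^\alpha)|\le1$, so the minimum is attained \cite[proof of Theorem~3.2]{NYZ}. We also take from that proof the identity
\begin{equation}\label{ball}
1-\|x\|^2=\sum_ix_i(1-x_i)^2+\sum_{i\ne j}x_i^2x_j\qquad\text{when }e^Tx=1.
\end{equation}

The sets $Q_k$ and $\Delta$ make sense over any real closed field $R$, and membership in $Q_k$ is a first-order condition. By Tarski's principle, first-order statements over $R$ keep their truth value in real closed extensions. We refer to \cite{Mar,PD} for this principle, the real Nullstellensatz, and the Positivstellens\"atze of Krivine--Stengle and Putinar.

A field is \emph{real} if it has an ordering. A tuple $(a_1,\ldots,a_s)$ in a field $K$ is \emph{strongly anisotropic} if an identity $\sum_{j,l}a_jh_{jl}^2=0$ in $K$ forces all $h_{jl}=0$. This property is preserved by multiplying the tuple by a nonzero element. It holds if the tuple is \emph{definite}, meaning that for some ordering of $K$ all $a_j$ are positive or all are negative. We use four known facts.

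\begin{itemize}
\item[(F1)] Let $M\subseteq R[x]$ be a quadratic module with $-1\notin M$. Then there are a field $K=R(z_1,\ldots,z_n)$ and a semiordering $S$ of $K$ such that $q(z)\in S$ for all $q\in M$ \cite[Chapter~5]{Mar}. A semiordering is a quadratic module with $S\cup-S=K$ and $S\cap-S=\{0\}$. In particular, $K$ is real and every tuple of nonzero elements of $S$ is strongly anisotropic.

\item[(F2)] (Br\"ocker--Prestel principle \cite{Br,Pr}; see \cite[\S18]{Lam}.) Let $(a_j)$ be strongly anisotropic in $K$ but not definite. Then $K$ has a valuation $w$, with value group $\Gamma$ and real residue field, such that the $w(a_j)$ are not all congruent modulo $2\Gamma$ and all residue forms are strongly anisotropic. The last condition means that whenever $a_j=ab_j^2u_j$ with $w(u_j)=0$ for $j$ in some index set, the residues of these $u_j$ form a strongly anisotropic tuple.

\item[(F3)] If $K$ has transcendence degree at most one over a real closed field, every strongly anisotropic tuple in $K$ is definite \cite[\S9]{Pr}.

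\item[(F4)] Every real closed field embeds in a \emph{Hahn field}, by which we mean $R=\re((t^G))$ with $G$ a divisible ordered abelian group \cite{Ka}. Such an $R$ is real closed. A valuation of $R$ with real residue field is convex, has divisible value group and real closed residue field, and is maximal. (It presents $R$ as a power series field over that residue field.) Hence, in any valued extension $(K,w)$, each finite-dimensional $R$-subspace has a basis $(z_i)$ with
\begin{equation}\label{basis}
w\Big(\sum_ir_iz_i\Big)=\min_iw(r_iz_i)\qquad(r_i\in R).
\end{equation}
See \cite[Proposition~12.1]{HHM}. If $w$ is trivial on $R$, take a basis adapted to the filtration by $w$.
\end{itemize}

\begin{lemma}\label{transfer}
Let $\Pi_1\Rightarrow\Pi_2\Rightarrow\cdots$ be first-order conditions on a finite tuple in a real closed field. If every tuple in every Hahn field satisfies some $\Pi_k$, then a single $\Pi_k$ holds for all real tuples.
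\end{lemma}

\begin{proof}
Otherwise the compactness theorem gives a tuple in a real closed field that satisfies no $\Pi_k$. Embed this field in a Hahn field and apply Tarski's principle.
\end{proof}

\section{The order of the complete semidefinite algorithm}

\begin{theorem}\label{main}
For every format $(m,n)$, the relaxations \eqref{relax} behave as follows. The constants $C,\theta>0$ depend only on the format.
\begin{itemize}
\item[(i)] If \eqref{list} holds, there is a $k$ such that $v_k=v^*$ for all $\mA\in\mathtt S^m(\re^n)$.
\item[(ii)] If \eqref{list} fails, then for every $k\ge m_0$ some strictly copositive $\mA\in\mathtt S^m(\re^n)$ has $v_k<0$.
\item[(iii)] For all $\mA\in\mathtt S^m(\re^n)$ and $k\ge m_0$,
\[
v^*-v_k\le C\,\|\mA\|\,2^{-\theta k}.
\]
If $\mA$ has integer entries and $\|\mA\|\le H$ with $H\ge2$, then $\ord(\mA)\le C\log H$.
\item[(iv)] If $m,n\ge4$, then for every $k\ge m_0$ there is an integer tensor in $\mathtt S^m(\re^n)$ with
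\[
\|\mA\|\le C\,10^{8mk},\qquad v^*\ge1,\qquad v_k\le-1.
\]
\end{itemize}
\end{theorem}

We first show that certificates with denominators suffice. Then we prove the four items in turn.

\subsection{Critical values and denominators}

For a tensor over a real closed field $R$, let $\Crit(\mA)$ be the set of values $f(z)$ at the solutions $z\in R^n$ of
\begin{equation}\label{kkt}
e^Tz=1,\qquad z_1p_1(z)=\cdots=z_np_n(z)=0 .
\end{equation}
It is nonempty, since the vertices of $\Delta$ are solutions.

\begin{lemma}\label{crit}
If $z$ solves \eqref{kkt} in an extension field of $R$, then $f(z)$ is algebraic over $R$. The set $\Crit(\mA)$ is finite.
\end{lemma}

\begin{proof}
Let $\delta$ be an $R$-derivation of $R(z)$. Since $\partial_if(z)=mf(z)$ whenever $z_i\ne0$, we have $\delta f(z)=mf(z)\,\delta(e^Tz)=0$. In characteristic zero, an element killed by all $R$-derivations is algebraic. For finiteness, apply this to the generic point of each irreducible component of \eqref{kkt}.
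\end{proof}

\begin{lemma}\label{denom}
There is a constant $D$ with the following property. If $\mA\in\mathtt S^m(\re^n)$, $\gamma\in\re$ and
\begin{equation}\label{cert}
\sigma\,(f-\gamma)=1+\tau\qquad\text{for some }\sigma,\tau\in Q_k,
\end{equation}
then $\gamma<c\le v_{2k+D}$ for some $c\in\Crit(\mA)$.
\end{lemma}

\begin{proof}
Put $\psi(t)=\prod_{c\in\Crit(\mA)}(t-c)$. Over any real closed field, the real Nullstellensatz gives $-\psi(f)^{2\nu}\in Q$ for some $\nu\ge1$. By Lemma~\ref{transfer}, there is a constant $D_0$ such that we can always have $\deg\psi\le D_0$, $\nu\le D_0$ and $-\psi(f)^{2\nu}\in Q_{D_0}$. Let $D=mD_0^2$, and let $L$ be optimal for \eqref{relax} at order $2k+D$.

Then $L(\psi(f)^{2\nu})=0$. For $2\le j\le\nu$, the Cauchy--Schwarz inequality gives
\[
L(\psi(f)^{2j-2})^2\le L(\psi(f)^{2j})\,L(\psi(f)^{2j-4}).
\]
So $L(\psi(f)^2)=0$, and hence
\begin{equation}\label{kill}
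L(\psi(f)h)=0\qquad(\deg h\le2k+D).
\end{equation}
Let $\varphi_c$ be the Lagrange interpolation polynomials for the nodes $\Crit(\mA)$. Both $\sum_c\varphi_c^2-1$ and $\sum_cc\,\varphi_c^2-t$ are multiples of $\psi$. By \eqref{kill}, the nonnegative numbers $\omega_c=L(\varphi_c(f)^2)$ satisfy $\sum_c\omega_c=1$ and $\sum_cc\,\omega_c=L(f)$. Choose $c\le L(f)$ with $\omega_c>0$.

Multiply \eqref{cert} by $\varphi_c(f)^2$ and apply $L$. Since $(t-c)\varphi_c$ is a constant multiple of $\psi$, \eqref{kill} yields
\[
(c-\gamma)\,L(\varphi_c(f)^2\sigma)=\omega_c+L(\varphi_c(f)^2\tau)>0.
\]
As $L(\varphi_c(f)^2\sigma)\ge0$, we get $c>\gamma$.
\end{proof}

\subsection{Formats with bounded order}

The cubic case needs two lemmas. The first is in the spirit of classical results on secant varieties \cite{Zak}. It is the only place where the number seven enters.

\begin{lemma}\label{dim}
Let $R$ be real closed and $N\le7$. Let $g$ be a cubic form on $R^N$ such that $g(u,\cdot,\cdot)\ne0$ for all $u\ne0$. Suppose that $z_1,\ldots,z_N$ lie in a real extension field, are linearly independent over $R$, and satisfy $\nabla g(z)=0$. Then the ratios $z_i/z_j$ generate a field of transcendence degree $d\le2$ over $R$.
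\end{lemma}

\begin{proof}
Let $V$ be the affine cone with generic point $tz$, where $t$ is a new variable. Its function field is real, so $V$ stays irreducible over $R(\sqrt{-1})$. We work over this field. The cone $V$ has dimension $d+1$ and spans the whole space, and $g(x,x,\cdot)=0$ for $x\in V$.

Let $\rho$ be the rank of $H_x:=g(x,\cdot,\cdot)$ at a general $x\in V$. Differentiating $g(x,x,\cdot)=0$ shows that $\ker H_x$ contains the tangent space of $V$ at $x$. Thus $d+1\le N-\rho$. The nonzero quadric $H_x$ vanishes on $V$, which lies in no union of two hyperplanes. Thus $\rho\ge3$. If $d\ge3$, it follows that $N=7$ and $\rho=3$.

In that case, take general points $a,b,c\in V$, and let $E$ be the sum of the images of $H_a,H_b,H_c$ in the dual space. We have $g(a,b,c)\ne0$ because $V$ spans. Evaluating at $a,b,c$ shows that the linear forms $g(a,b,\cdot)$, $g(b,c,\cdot)$, $g(a,c,\cdot)$ are independent. Each of the three images has dimension three and contains two of these forms. Hence $\dim E\le6$.

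For a general $x\in V$, the forms $H_xa,H_xb,H_xc$ span the image of $H_x$, again because $V$ spans. They equal $H_ax,H_bx,H_cx$, so they lie in $E$. A nonzero vector $u$ annihilated by $E$ therefore satisfies $g(u,x,\cdot)=0$ for general $x\in V$, and so for all $x$. The linear map $u\mapsto g(u,\cdot,\cdot)$ is then not injective, a contradiction.
\end{proof}

\begin{lemma}\label{surface}
Let $R$ be a Hahn field, $g\ne0$ a cubic form on $R^N$, and $K$ an extension with $\trdeg(K/R)\le2$. Suppose that $z\in K^N$ has $R$-linearly independent coordinates and that $\nabla g(z)=0$. Let $\ell_1,\ldots,\ell_s$, $s\ge1$, be linear forms over $R$ such that $(\ell_j(z))$ is strongly anisotropic. Then $g$ cannot be positive on the whole cone $T=\{u\in R^N:\text{all }\ell_j(u)>0\}$.
\end{lemma}

\begin{proof}
Suppose that $g>0$ on $T$. Since $g(\pm z)=0$, Tarski's principle shows that $(\ell_j(z))$ is not definite. Take the valuation $w$ from (F2), with value group $\Gamma$ and residue fields $\bar R\subseteq\bar K$. We shall pass to a nonzero initial form of $g$ and prove that it is zero.

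\smallskip\noindent\emph{Step 1: initial forms.}
The group $w(R^\times)$ is divisible, so $\Gamma=w(R^\times)\oplus\Gamma'$ for some subgroup $\Gamma'$. After a linear change of coordinates over $R$, we may assume that \eqref{basis} holds and that $\mu_i:=w(z_i)\in\Gamma'$. Let $\Lambda$ be the group generated by the $\mu_i$. It is free abelian.

Let $h=\sum h_\alpha x^\alpha$ be one of $g,\ell_1,\ldots,\ell_s$. Multiply it by a positive element of $R$ so that
\[
\lambda(h):=\min_\alpha\big(w(h_\alpha)+\alpha\cdot\mu\big)\in\Lambda.
\]
The minimizing terms then have $w(h_\alpha)=0$ and $\alpha\cdot\mu=\lambda(h)$. The residues of their coefficients define a nonzero form $\bar h\in\bar R[x]$.

By \eqref{basis}, $w(\ell_j(z))=\lambda(\ell_j)$. These values are not all congruent modulo $2\Gamma$, so $\Lambda\ne0$. Abhyankar's inequality gives
\begin{equation}\label{abh}
\operatorname{rank}\Lambda+\trdeg(\bar K/\bar R)\le2.
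\end{equation}
Choose a homomorphism $\pi:\Lambda\to K^\times$ with $w(\pi(\lambda))=\lambda$, and let $\zeta_i$ be the residue of $z_i/\pi(\mu_i)$. Let $F$ be the fraction field of the group ring $\bar R(\zeta)[t^\lambda:\lambda\in\Lambda]$, and put $y_i=\zeta_it^{\mu_i}\in F$. We claim:
\begin{itemize}
\item[(a)] the $y_i$ are linearly independent over $\bar R$, and $\nabla\bar g(y)=0$;
\item[(b)] for each class of $\Lambda/2\Lambda$, the elements $\bar\ell_j(\zeta)$ with $\lambda(\ell_j)$ in that class form a strongly anisotropic tuple;
\item[(c)] $\bar g\ge0$ on $\bar T=\{u\in\bar R^N:\text{all }\bar\ell_j(u)>0\}$.
\end{itemize}

By \eqref{basis}, the $\zeta_i$ with a common weight $\mu_i$ are linearly independent. Hence so are the $y_i$. The residue of $\partial_ig(z)/\pi(\lambda(g)-\mu_i)$ is $\partial_i\bar g(\zeta)$, which therefore vanishes. Weighted homogeneity now gives (a). The residue of $\ell_j(z)/\pi(\lambda(\ell_j))$ is $\bar\ell_j(\zeta)$, so (F2) gives (b).

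For (c), order the group ring $R[t^\lambda:\lambda\in\Lambda]$ as follows. A nonzero element $\sum r_\lambda t^\lambda$ gets the sign of the unique coefficient that minimizes $w(r_\lambda)+\lambda$. This is an ordering because $w$ is convex on $R$. Lift $u\in\bar T$ to a vector $\tilde u$ over the valuation ring of $R$, and put $X_i=\tilde u_it^{\mu_i}$. Whenever $\bar h(u)\ne0$, the element $h(X)$ has the sign of $\bar h(u)$. Thus all $\ell_j(X)>0$. Tarski's principle gives $g(X)>0$, which excludes $\bar g(u)<0$.

\smallskip\noindent\emph{Step 2: two blocks of variables.}
Fix a surjective homomorphism $\chi:\Lambda\to\Z/2\Z$. Let the block $a$ consist of the variables $x_i$ with $\chi(\mu_i)=\chi(\lambda(g))$, and let the block $b$ consist of the others. Each monomial of $\bar g$ has even degree in $b$, so
\[
\bar g=g_0(a)+\sum_ia_iq_i(b)
\]
with $g_0$ cubic and the $q_i$ quadratic. Each $\bar\ell_j$ involves only one block, so $\bar T=T_a\times T_b$.

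For each block $B$, some ordering of $F$ makes $y_B$ or $-y_B$ satisfy the strict inequalities defining $T_B$. The ordering may depend on $B$. To see this, note that $\bar\ell_j(y)=\bar\ell_j(\zeta)t^{\lambda(\ell_j)}$, and consider the two cases allowed by \eqref{abh}.

If $\Lambda$ has rank one, the weights of $B$ lie in one class modulo $2\Lambda$. By (b) and (F3), the corresponding $\bar\ell_j(\zeta)$ have a common sign for some ordering of $\bar R(\zeta)$. Extend it to $F$ with all $t^\lambda>0$.

If $\Lambda$ has rank two, then $\bar K$ is a real algebraic extension of $\bar R$, so $\bar K=\bar R$. The weights of $B$ lie in two classes modulo $2\Lambda$. By (b), the sign of $\bar\ell_j(\zeta)$ is constant on each class. Every character $\Lambda\to\{\pm1\}$ is the sign of $t^\lambda$ for some ordering of $F$, so the signs of $\bar\ell_j(y)$ on the two classes can be made to agree.

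In particular, Tarski's principle shows that $T_a$ and $T_b$ are nonempty open cones over $\bar R$.

\smallskip\noindent\emph{Step 3: vanishing in one block.}
Let $h$ be a quadratic or cubic form over $\bar R$ in the block $B$. Suppose that $h\ge0$ on $T_B$ and $h(y_B)=0$. We show that $h=0$.

Put $Z=\{u\in T_B:h(u)=0\}$. A linear form that vanishes on $Z$ also vanishes at $y_B$, by Step~2 and Tarski's principle. By (a), $Z$ therefore spans the space of the block. Every point of $Z$ is a local minimizer of $h$, so $\nabla h=0$ on $Z$. This settles the quadratic case. In the cubic case, let $u,u'\in Z$. The form $h(u,\cdot,\cdot)$ is positive semidefinite and $h(u,u',u')=0$. Hence $h(u,u',\cdot)=0$, and $h=0$ since $Z$ spans.

\smallskip\noindent\emph{Step 4: conclusion.}
Scale $b$ towards zero and towards infinity in (c). This shows that $g_0\ge0$ on $T_a$, and that $\sum_iu_iq_i\ge0$ on $T_b$ for every $u\in T_a$. By (a) and Euler's identity, both $\bar g$ and
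\[
\sum_jb_j\frac{\partial\bar g}{\partial b_j}=2\sum_ia_iq_i(b)
\]
vanish at $y$. So $g_0(y_a)=0$, and Step~3 gives $g_0=0$. Now $q_i(y_b)=(\partial\bar g/\partial a_i)(y)=0$. Step~3 gives $\sum_iu_iq_i=0$ for all $u$ in the nonempty open set $T_a$. Hence $\bar g=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\mA$ be a tensor over a Hahn field $R$, and let $\gamma\in R$ satisfy $f>\gamma$ on $\Delta$. It suffices to show that \eqref{cert} holds for some $k$. Indeed, Lemma~\ref{transfer} then gives one $k$ for all real $\mA$ and all $\gamma<v^*$, and Lemma~\ref{denom} gives $v_{2k+D}=v^*$.

Suppose that \eqref{cert} fails for all $k$. Then the quadratic module generated by $Q$ and $\gamma-f$ does not contain $-1$. Take $K=R(z)$ and $S$ from (F1). The point $z$ solves \eqref{kkt}. As $K$ is real, Lemma~\ref{crit} gives $c:=f(z)\in R$. Since $\gamma-c\in S$, we have $c\le\gamma$. Thus
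\[
g:=f-c\,(e^Tx)^m
\]
is positive on $\Delta$. Set to zero the variables $x_i$ with $z_i=0$ and discard them. This preserves \eqref{list}. Now $z$ is strongly anisotropic, $e^Tz=1$, and $\nabla g(z)=0$. In particular $g(z)=0$.

\emph{The case $n\le3$.} The equations $e^Tz=1$ and $g(z)=0$ give $\trdeg(K/R)\le1$. By (F3) and $e^Tz=1$, some ordering of $K$ makes all $z_i$ positive. Tarski's principle gives $g(z)>0$, a contradiction.

For the other cases, let $U\subseteq R^n$ be the common kernel of all linear forms over $R$ that vanish at $z$. By strong anisotropy, no nonzero nonnegative vector is orthogonal to $U$. By the theorem of the alternative, $U_+=\{u\in U:u>0\}$ is nonempty. So $g|_U\ne0$.

\emph{The case $m=2$.} The partial derivatives of $g$ are linear and vanish at $z$. They therefore vanish on $U$, which gives $g|_U=0$, a contradiction.

\emph{The case $m=3$, $n\le7$.} Put $U_0=\{u\in U:g(u,U,U)=0\}$. The form $g$ descends to $U/U_0$, where it satisfies the hypotheses of Lemma~\ref{dim} together with the image $z'$ of $z$.

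Let $\xi_1,\ldots,\xi_s$ be nonzero generators of the polyhedral cone $R^n_+\cap U_0^\perp$, and put $\ell_j(u)=\xi_j^Tu$. By the theorem of the alternative, the image of $U_+$ in $U/U_0$ is $T=\{\text{all }\ell_j>0\}$. Thus $g>0$ on $T$, which also forces $s\ge1$. The tuple $(\ell_j(z'))$ is strongly anisotropic, since its entries are nontrivial nonnegative combinations of the $z_i$. By Lemma~\ref{dim}, the coordinates of $z'/\ell_1(z')$ generate a field of transcendence degree at most two over $R$. This contradicts Lemma~\ref{surface}.
\end{proof}

\subsection{Formats with unbounded order}

We now turn a singular locus into a feasible point of \eqref{relax}. Let $g\ne0$ be a form of degree $m$ in $n$ variables with nonnegative coefficients. Let $P=(P_1,\ldots,P_n)$ be real polynomials in auxiliary variables such that
\begin{equation}\label{pair}
\nabla g(P)=0,\qquad P_0:=e^TP\ne0.
\end{equation}
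Let $W_k$ be the span of the products $P^\alpha$ with $|\alpha|=k$.

\begin{lemma}\label{construct}
Let $k\ge m_0$ and $0<\eps<1/n$. Suppose that a linear functional $\Phi$ satisfies
\begin{equation}\label{phi}
\Phi(P_ih^2)\ge\eps\,\Phi(P_0h^2)>0\qquad(1\le i\le n,\ 0\ne h\in W_k).
\end{equation}
Put $\delta=\eps^mg(e)/2$. Then the tensor of
\begin{equation}\label{family}
f(x)=g\big((1-n\eps)x+\eps(e^Tx)e\big)-\delta\,(e^Tx)^m
\end{equation}
has $v^*\ge\delta$ and $v_k\le-\delta$.
\end{lemma}

\begin{proof}
For $x\in\Delta$, the argument of $g$ is at least $\eps e$ entrywise. So $v^*\ge\delta$.

Consider the vector of rational functions $X=(P/P_0-\eps e)/(1-n\eps)$. It satisfies $e^TX=1$, and at $x=X$ the argument of $g$ is $P/P_0$. By \eqref{pair}, $f(X)=-\delta$ and $\nabla f(X)=-m\delta e$. Hence all $p_i(X)=0$. Define
\[
L(h)=\Phi\big(P_0^{2k+1}h(X)\big)\big/\Phi\big(P_0^{2k+1}\big)\qquad(\deg h\le2k+1).
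\]
The denominator is positive by \eqref{phi}. The functional $L$ vanishes on the multiples of $e^Tx-1$ and of the $p_i$. If $\deg h\le k$, then $P_0^kh(X)\in W_k$, so \eqref{phi} gives $L(h^2)\ge0$ and $L(x_ih^2)\ge0$. By \eqref{ball}, also $L((1-\|x\|^2)h^2)\ge0$ for $\deg h\le k-1$. Thus $L$ is feasible for \eqref{relax}, and $L(f)=-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Suppose that $P$ is strongly anisotropic in the field of rational functions. The products $P_ih^2$, with $h$ in the unit sphere of $W_k$, form a compact set whose convex hull misses zero. Some linear functional $\Phi$ is positive on this set, and by compactness \eqref{phi} holds for all small $\eps$. So it suffices to find pairs $(g,P)$ as in \eqref{pair} with $P$ strongly anisotropic.

Such a pair gives pairs in all larger formats. To raise $m$, multiply $g$ by $e^Tx$. To add $j$ variables, replace $x_n$ by $x_n+\cdots+x_{n+j}$ and split $P_n$ into $j+1$ equal parts. Only the formats $(4,4)$ and $(3,8)$ remain.

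For $(m,n)=(4,4)$, use the classical strongly anisotropic tuple (cf.\ \cite{Pr})
\begin{equation}\label{quartic}
P=(1,s,t,-st),\qquad\text{with}\qquad g=(x_1x_4+x_2x_3)^2.
\end{equation}
Clearly $\nabla g(P)=0$. To check strong anisotropy, clear denominators and order the monomials lexicographically with $t>s$. The leading term of a nonzero sum of squares is positive and has even exponents. The four leading terms of $P$ have different parity patterns, so no cancellation is possible.

For $(m,n)=(3,8)$, take
\begin{equation}\label{cubic}
g=\det\begin{pmatrix}x_1&x_2&x_2+x_4\\ x_2&x_3&-x_5\\ -x_7&x_6+x_8&x_8\end{pmatrix}.
\end{equation}
Its coefficients are nonnegative, since
\[
g=x_6(x_1x_5+x_2^2+x_2x_4)+x_7(x_2x_5+x_2x_3+x_3x_4)+x_8(x_1x_3+x_1x_5+x_2x_4).
\]
Let
\[
P=\big(1,\ s,\ s^2,\ t,\ -s(s+t),\ rt,\ r,\ -r(s+t)\big).
\]
At $x=P$, the rows of the matrix are $1$, $s$ and $-r$ times $(1,s,s+t)$. All $2\times2$ minors vanish, so $\nabla g(P)=0$.

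The first five entries of $P$ have leading terms $1,s,s^2,t,-st$. Those with the same parity pattern have the same sign. So these entries are strongly anisotropic in $\re(s,t)$, as before. The tuple $(t,1,-s-t)$ is strongly anisotropic too, because it is positive near $(s,t)=(-2,1)$. Now let $\sum P_i\sigma_i=0$ with sums of squares $\sigma_i$ in $\re(s,t)[r]$. The sum over $i\le5$ is nonzero of even degree in $r$, unless all its $\sigma_i$ vanish. The sum over $i\ge6$ is nonzero of odd degree, unless all its $\sigma_i$ vanish. Hence all $\sigma_i=0$, and $P$ is strongly anisotropic.
\end{proof}

\subsection{The growth of the order}

The relaxation does not impose products of the constraints. The next lemma recovers slightly shifted products, up to a common multiplier, in degree logarithmic in the shift.

\begin{lemma}\label{mult}
Let $d\ge1$ be an integer and $y_i=x_i+2^{-d}$. There is a polynomial $q$ of degree $O(d)$ such that $q-1$ is a sum of squares and
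\[
q\prod_{i\in J}y_i\in Q_{O(d)}\qquad\text{for all }J\subseteq\{1,\ldots,n\}.
\]
\end{lemma}

\begin{proof}
Define univariate polynomials
\[
\alpha(y)=\prod_{j=0}^d(y^2+4^{-j}),\qquad
\beta(y)=\alpha(y)\sum_{j=0}^d\frac{2^{-j}}{y^2+4^{-j}}.
\]
Each is a positive constant plus a sum of squares. For $2^{-d}\le y\le2$,
\[
\frac25\le\frac{y\beta(y)}{\alpha(y)}=\sum_{j=0}^d\frac{2^jy}{1+(2^jy)^2}\le4.
\]
Indeed, some $2^jy$ lies in $[1,2]$, and the $j$th term is at most $\min\{2^jy,(2^jy)^{-1}\}$.

Write $\alpha_i=\alpha(y_i)$ and $\beta_i=\beta(y_i)$. The polynomial
\[
b_i=(y_i\beta_i-\tfrac25\alpha_i)(4\alpha_i-y_i\beta_i)
\]
depends only on $x_i$ and is nonnegative on $[0,1]$. By the Markov--Luk\'acs theorem, $b_i=x_i\sigma+(1-x_i)\sigma'$ with sums of squares of degree $O(d)$. Since $1-x_i=\sum_{j\ne i}x_j-(e^Tx-1)$, we get $b_i\in Q_{O(d)}$.

Putinar's theorem on the fixed box $[\frac25,4]^n$ gives identities
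\[
\prod_{i\in J}u_i=\sigma_{J,0}(u)+\sum_{i=1}^n\sigma_{J,i}(u)\,(u_i-\tfrac25)(4-u_i)
\]
with sums of squares $\sigma_{J,i}$. All terms have degree at most $2\nu$, for some $\nu$ depending only on $n$. Substitute $u_i=y_i\beta_i/\alpha_i$ and multiply by $a=\prod_i\alpha_i^{2\nu}$. This shows that $a\prod_{i\in J}u_i\in Q_{O(d)}$. With $q=a\prod_i\beta_i^2$, we obtain
\[
q\prod_{i\in J}y_i=\Big(a\prod_{i\in J}u_i\Big)\prod_{i\in J}\alpha_i\beta_i\prod_{i\notin J}\beta_i^2\in Q_{O(d)}.
\]
Finally, $q$ is a positive constant plus a sum of squares, so a positive multiple of it has all the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
By scaling, assume first that $\|\mA\|\le1$. Put $\eps=2^{-d}$ and $\Delta_\eps=\{x\ge-\eps e:e^Tx=1\}$. Each $x\in\Delta_\eps$ is within distance $O(\eps)$ of the point $(x+\eps e)/(1+n\eps)\in\Delta$. So $f>\gamma:=v^*-C_1\eps$ on $\Delta_\eps$, for a constant $C_1$. The Krivine--Stengle Positivstellensatz gives
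\[
\sigma\,(f-\gamma)=1+\tau+h\,(e^Tx-1),
\]
where $h$ is a polynomial and $\sigma,\tau$ are sums of terms of the form $(\text{square})\cdot\prod_{i\in J}(x_i+\eps)$. By Lemma~\ref{transfer}, applied to the tuple $(\mA,\gamma,\eps)$, all degrees can be bounded by a constant.

Multiplying by the polynomial $q$ of Lemma~\ref{mult} gives \eqref{cert} with $k=O(d)$. By Lemma~\ref{denom}, there are an integer constant $C_2$ and some $c\in\Crit(\mA)$ with
\begin{equation}\label{sandwich}
v^*-C_12^{-d}<c\le v_{C_2d}\le v^*.
\end{equation}
This proves the error bound for $k\ge C_2$. For smaller $k$, use $v^*-v_k\le2n^m$.

Now let $\mA$ be an integer tensor with $\|\mA\|\le H$. By quantifier elimination, the set of all pairs $(\mathcal B,v^*(\mathcal B)-c)$, with $\mathcal B\in\mathtt S^m(\re^n)$ and $c\in\Crit(\mathcal B)$, is described by the signs of finitely many fixed integer polynomials $F_j(\mathcal B,t)$. Its fiber over $\mA$ is finite. So each point of the fiber is a root of some $F_j(\mA,\cdot)$ that is not identically zero. This polynomial has integer coefficients of size $H^{O(1)}$. By Cauchy's root bound, every $c\in\Crit(\mA)$ other than $v^*$ satisfies $|v^*-c|\ge H^{-C_3}$, for a constant $C_3$.

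Apply \eqref{sandwich} to $\mA/H$, with $d=O(\log H)$ chosen so that $C_12^{-d}\le H^{-C_3-1}$. This forces $c=v^*$, and hence $\ord(\mA)\le C_2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
We make $\Phi$ explicit for the pair \eqref{quartic}. Put
\[
\Phi(s^it^j)=(-1)^{ij}\,10^{\,i^2+j^2}.
\]
Every $h\in W_k$ has the form $\sum h_\alpha s^{\alpha_1}t^{\alpha_2}$ with $\alpha\in\{0,\ldots,k\}^2$. Let $\eta\in\{0,1\}^2$ be the exponent of $P_i$. The matrix of the quadratic form $h\mapsto\Phi(P_ih^2)$ has entries $\pm10^{\|\alpha+\beta+\eta\|^2}$, and its diagonal is positive. We have
\[
\|\alpha+\beta+\eta\|^2=\tfrac12\|2\alpha+\eta\|^2+\tfrac12\|2\beta+\eta\|^2-\|\alpha-\beta\|^2.
\]
After scaling to unit diagonal, the off-diagonal entries in each row therefore have total absolute value at most $\big(\sum_{j\in\Z}10^{-j^2}\big)^2-1<\frac12$. The eigenvalues of the scaled matrix lie in $[\frac12,\frac32]$. Also $0\le\|2\alpha+\eta\|^2-\|2\alpha\|^2\le8k+2$. Writing $|h|^2=\sum h_\alpha^2\,10^{\|2\alpha\|^2}$, we get
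\[
\Phi(P_ih^2)\ge\tfrac12|h|^2,\qquad \Phi(P_0h^2)\le6\cdot10^{8k+2}|h|^2.
\]

Pass to the format $(m,n)$ as in the proof of (ii), splitting $P_4$ into $n-3$ equal parts. Then \eqref{phi} holds for all positive $\eps\le10^{-8k-4}/(n-3)$. Take the largest such $\eps$ and multiply \eqref{family} by $2\,m!\,\eps^{-m}$. The resulting tensor has integer entries of size $O(\eps^{-m})$. By Lemma~\ref{construct}, it has $v^*\ge1$ and $v_k\le-1$.
\end{proof}

\begin{remark}\label{curve}
In any format, $\ord(\mA)$ is bounded on the tensors for which the complex solution set of \eqref{kkt} has dimension at most one. This condition is first-order, so it can be included when Lemma~\ref{transfer} is applied in the proof of (i). It gives $\trdeg(K/R)\le1$, and the argument for $n\le3$ then applies.
\end{remark}

\section{Examples}

\begin{example}
For an integer $M\ge5$, put $y_i=(M-4)x_i+e^Tx$ and consider the tensor in $\mathtt S^4(\re^4)$ with form
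\[
f=(y_1y_4+y_2y_3)^2-2(e^Tx)^4.
\]
On $\Delta$ all $y_i\ge1$, so $f\ge2$ there. Yet the proof of Theorem~\ref{main}(iv) shows that $v_k\le-2$ whenever $M\ge10^{8k+4}$. Together with item (iii), this shows that the algorithm of \cite{NYZ} stops after $\Theta(\log M)$ iterations. The delay is caused by the quadric surface $y_1y_4+y_2y_3=0$ in the hyperplane $e^Tx=1$. It misses $\Delta$, but it consists of solutions of \eqref{kkt} with value $-2$.
\end{example}

\begin{example}
Let $g$ be the determinant \eqref{cubic}, so that $g(e)=9$. For $M\ge9$, consider the tensor in $\mathtt S^3(\re^8)$ with form
\[
f=2g\big((M-8)x+(e^Tx)e\big)-9(e^Tx)^3.
\]
It has $v^*\ge9$. For each fixed $k$, the proof of Theorem~\ref{main}(ii) gives $v_k\le-9$ for all large $M$. By item (i), no family of cubic tensors in seven variables behaves in this way.
\end{example}

\section{Conclusions and discussions}

A fixed relaxation order of \eqref{pop} detects all copositive tensors precisely in the formats \eqref{list}. For $m,n\ge4$, the worst error over $\|\mA\|\le1$ is $2^{-\Theta(k)}$. In the same formats, the worst number of iterations on copositive integer tensors with $\|\mA\|\le H$ is $\Theta(\log H)$.

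\subsection*{Comparison with classical Lasserre relaxations}
The bound $O(k^{-4})$ announced in \cite{TB} applies to the simplex, and hence to \eqref{relax}. Theorem~\ref{main}(iii) replaces it with an exponential bound whose constants are uniform in the tensor. Such uniformity does not follow from finite convergence for each tensor.

\subsection*{Comparison with relaxations that use products}
When all products of the inequalities are added to the optimality conditions, the order can be bounded independently of the coefficients \cite{Mai}. Theorem~\ref{main} measures the cost of omitting these products. The order stays bounded in the formats \eqref{list}, and it is at most linear in the bit size in the others. By Remark~\ref{curve}, unbounded growth requires a critical locus of dimension at least two.

\subsection*{Open questions}
The constants in items (i) and (iii) come from compactness arguments and are not explicit. The least uniform order for cubic tensors with $n\le7$ remains to be found. For $m=3$ and $n\ge8$, we have shown that the worst error is positive for all $k$ and exponentially small, but we have not determined its exact rate. Finally, our results concern the values $v_k$. They do not bound the separate step of \cite{NYZ} that extracts a refuting point for a tensor that is not copositive.

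\end{document}
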